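# Personalized Federated Learning under Hard Proximity Constraints with Near-Optimal Communication via a Multiscale Local Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard proximity constraints personalize federated learning by requiring the models of neighboring clients to differ by at most $\epsilon$ in each entry. We determine, up to logarithmic factors, the worst-case number of communication rounds that this formulation requires for Lipschitz convex and strongly convex losses. Let the parameters lie in $[0,R]$, let the connected client graph have diameter $D$, and put $\ell=\min\{D,\lceil R/\epsilon\rceil\}$. We construct a smooth convex penalty that approximates the squared distance to the feasible set, and whose gradient can be computed to high accuracy in $\tilde O(\ell)$ rounds of single-vector messages. For $M$-Lipschitz, $\mu$-strongly convex losses and local proximal steps, it yields exactly feasible models with average suboptimality $\delta$ in $\tilde O(\ell(1+M/\sqrt{\mu\delta}))$ rounds on every graph. The bound contains no spectral gap, degree or multiplier norm. If the losses also separate over coordinates, an analogous guarantee holds for every individual client. On bounded-degree trees, these bounds are nearly matched by lower bounds against all algorithms, even those with unlimited messages. We also give an upper bound for smooth nonconvex losses and an implementation by a random-walk server.

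## 1 Introduction

Federated Learning (FL) with heterogeneous data calls for a different model at each client. One way to keep these models related is to require proximity between neighbors in place of consensus [2]. Parsons et al. [1] proposed entrywise hard proximity constraints for environments without infrastructure, where a vehicle moves randomly among the clients and acts as the server. Their aim was personalization at a communication cost that scales to large networks. Their convergence theorem, however, concerns limit points at which all local models coincide, and their rate contains the squared mixing time of the walk. It leaves open the cost of computing the personalized solution.

Two difficulties stand in the way. a) Constraint forces accumulate. One edge can carry a multiplier proportional to the number of clients, so Euclidean primal–dual guarantees deteriorate as the network grows. b) Active constraints can form long rigid chains. The exact projection onto the feasible set can therefore depend on data at the far end of the network.

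We overcome both difficulties for models in a box, a common tolerance $\epsilon$, and a fixed connected constraint graph. Up to logarithms, the network enters our round bounds only through $\ell=\min\{D,\lceil R/\epsilon\rceil\}$. Here $R/\epsilon$ is the number of hops over which a feasible parameter can cross its whole range.

This paper makes three contributions. First, we construct **a smooth convex substitute for the squared distance to the feasible set whose gradient is locally computable** (Theorem 4.5). It approaches feasibility through logarithmically many soft constraints, each acting at its own scale.

Second, we obtain **accelerated rates with exact feasibility on every graph** for Lipschitz convex and strongly convex losses (Theorem 4.6). For strongly convex losses that separate over coordinates, every entry of every model is accurate. The penalty also handles smooth nonconvex losses with bounded gradients (Theorem 4.7). A server can execute all of these methods along a lazy, time-varying walk with a fixed stationary distribution.

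Third, we prove that **the convex and strongly convex rates are optimal in the worst case, up to logarithms** (Theorem 5.1). The lower bounds allow randomization, unlimited local computation and unlimited messages.

## 2 Related Work

**Proximity constraints and random-walk FL.** Koppel et al. [2] treat general proximity constraints with a stochastic saddle-point method. After $T$ iterations it has suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$, with constants that depend on the network size. RWSADMM [1] builds on Walkman [3]. Walkman and later random-walk methods [4] compute one shared model.

**Decentralized constrained optimization.** Optimal rates are known for consensus [5] and for affine equality constraints [6, 7]. They involve the diameter or spectral condition numbers. Primal–dual methods [8] handle inequalities at rates $1/T$ and $1/T^2$, with constants governed by the Euclidean norm of the multipliers. Locality of optimal solutions has been studied for equality constraints [9] and for packing and covering programs [10]. Our lower bounds use the indistinguishability principle familiar from [10].

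**Area convexity.** The closest technique is Sherman's area convexity [11], in its mirror-prox form [12, 13]. Jambulapati et al. [14] use it to solve regularized box-simplex games to high accuracy. Our solver for a single scale belongs to this family. It uses an explicit local mirror map and adds no multiplier-weighted quadratic term to the objective, which preserves a maximum principle. To our knowledge, the multiscale penalty built on this solver, and the strongly convex rates that follow from it, are new.

Several other ingredients are classical: Lipschitz envelopes [15], the exchange inequality for completely accretive operators [16], accelerated methods with inexact gradients [17, 18], quadratic penalties [19], and stochastic projected gradients [20]. The server implementation uses local synchronization [21] and exponentially tilted transition operators [22].

## 3 Multiscale Proximity Penalty (MPP)

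We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The proximal map is $\operatorname{prox}_\Phi(w)=\arg\min_v\frac12\|v-w\|^2+\Phi(v)$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and the inverse accuracy.

The connected graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge2$ clients, $m$ edges, hop distance $\operatorname{hop}(i,j)$ and diameter $D$. The set $\mathcal N(i)$ consists of $i$ and its neighbors. Each edge gives two arcs $e=(i,j)$, and $(Bv)_e=v_i-v_j$. For $0<\epsilon\le R$, the problem is

$$
\min_{x_1,\dots,x_n\in[0,R]^p}\ \frac1nF(X),\quad F(X)=\sum_{i=1}^nf_i(x_i),\qquad\text{s.t. }\|x_i-x_j\|_\infty\le\epsilon\ \ \forall\{i,j\}\in\mathcal E. \tag{1}
$$

Let $X^*$ be a solution and $F^*=F(X^*)$. Our rates are invariant under rescaling, so **from now on $R=1$**. A point is feasible exactly when each of its $p$ coordinates, viewed as a vector indexed by clients, lies in

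$$
\mathcal C=\{v\in[0,1]^n:Bv\le\epsilon\}.
$$

In one *round*, each client sends one vector in $\mathbb R^p$ to its neighbors. Clients have identifiers and know $n$, $\ell$ and the constants in the assumptions below.

In the mobile setting, a server located at $i_t$ can communicate with $\mathcal N(i_t)$. If $i_t$ is waiting to perform round $k$ and all its neighbors have finished round $k-1$, the server relays their messages and $i_t$ performs the round. The server keeps no state between steps.

**Assumption 3.1** (used only for the mobile server). The walk $(i_t)$ follows a fixed sequence of irreducible transition matrices $P(t)$. They satisfy $P(t)_{ii}\ge1/2$ and have a common stationary distribution $\pi$.

### 3.1 Algorithm

Fix a precision $\xi\in(0,1/2]$. Put $\gamma_k=2^{-k}\ell\epsilon$, and let $K\ge0$ be the least integer with $\gamma_K\le\xi$. Define

$$
J=4(K+1),\qquad h=(K+1)(K+2),\qquad \tau=\Big(\frac{\xi}{4nh^2}\Big)^2,\qquad A=\ln\frac n\tau .
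$$

Since $\ell\epsilon\le2$, both $J$ and $A$ are $O(\log(n/\xi))$.

Let $\Phi_0(v)$ be $0$ if $\max_iv_i-\min_iv_i\le\gamma_0$, and $+\infty$ otherwise. It vanishes on $\mathcal C$. For $1\le k\le K$, let

$$
\Phi_k(v)=\tau\sum_e\exp\Big(\frac{\ell A}{\gamma_k}\big((Bv)_e-\epsilon\big)\Big).
$$

The *multiscale proximity penalty* is

$$
\Psi(u)=\min_{v^0,\dots,v^K\in\mathbb R^n}\ \sum_{k=0}^K\Big[\tfrac12\|v^k-v^{k-1}\|^2+\Phi_k(v^k)\Big],\qquad v^{-1}=u. \tag{2}
$$

Level $k$ tolerates violations of size $\gamma_k$, and the preceding level has already reduced them to $2\gamma_k$. Thus no level meets a violation much larger than its own scale. For $p>1$, we sum $\Psi$ over the coordinates and process them in parallel.

**Updating the levels.** With the convention $v^{K+1}=v^K$, the minimizer in (2) satisfies

$$
v^k=\operatorname{prox}_{\Phi_k/2}\big(\tfrac12(v^{k-1}+v^{k+1})\big),\qquad 0\le k\le K. \tag{3}
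$$

We iterate a safeguarded version of these equations to obtain $\nabla\Psi(u)=u-v^0$.

**Updating the models.** We minimize $F_\rho=F+\rho\Psi$ over the box. Let $U_0=X_0$, $\alpha_0=1$, and $\alpha_t^2=(1-\alpha_t)\alpha_{t-1}^2$ with $\alpha_t>0$. Iterate

$$
\begin{aligned}
Y_t&=(1-\alpha_t)X_t+\alpha_tU_t,\qquad g_t\approx\nabla\Psi(Y_t),\\
U_{t+1}&=\arg\min_{U\in[0,1]^{p\times n}}F(U)+\rho\langle g_t,U\rangle+\tfrac{\alpha_t\rho}2\|U-U_t\|^2,\\
X_{t+1}&=(1-\alpha_t)X_t+\alpha_tU_{t+1}.
\end{aligned}\tag{4}
$$

The minimization separates over clients. A final rounding makes the output feasible. Appendix A gives the inner procedures.

## 4 Theoretical Analysis

Each result specifies which of the following assumptions it uses. All refer to the box $[0,1]^p$.

**Assumption 4.1.** Each $f_i$ is $M$-Lipschitz.

**Assumption 4.2.** Each $f_i$ is convex, and client $i$ can solve its own subproblem in (4).

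**Assumption 4.3.** Each $f_i$ has an $L$-Lipschitz gradient. Client $i$ can draw independent unbiased stochastic gradients with variance at most $\sigma^2$.

For $w\in[0,1]^n$, define the lower envelope and the relaxed feasible sets

$$
\underline w_i=\min_j\big(w_j+\epsilon\operatorname{hop}(i,j)\big),\qquad
\mathcal C(\gamma)=\{w\in[0,1]^n:w\le\underline w+\gamma\}.
$$

The envelope lies in $\mathcal C$ and takes $\ell$ Bellman–Ford rounds to compute. The map $w\mapsto\underline w$ fixes $\mathcal C$ and is nonexpansive in $\|\cdot\|_\infty$. The sets $\mathcal C(\gamma)$ are convex.

**Lemma 4.4.** *For $1\le k\le K$ and $w\in\mathcal C(2\gamma_k)$, the point $\operatorname{prox}_{\Phi_k/2}(w)$ can be computed with entrywise error $\xi/(2h^2)$ in $O(\ell A^3)$ rounds.*

This lemma leads to our structural result. Both are proved in Appendix B.

**Theorem 4.5.** *On every connected graph, $\Psi$ is convex and has a 1-Lipschitz gradient. For every $u\in[0,1]^n$:*

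*(i) $0\le\Psi(u)\le\frac12\operatorname{dist}(u,\mathcal C)^2+\xi^2$.*

*(ii) In $O(\ell\log^7(n/\xi))$ rounds, the clients deterministically compute a vector $g$ and a point $\Pi(u)\in\mathcal C$ such that*

$$
\|g-\nabla\Psi(u)\|_\infty\le\xi,\qquad \|u-\Pi(u)\|^2\le J\,\Psi(u)+8n\xi^2 .
$$

*(iii) $\operatorname{dist}_\infty(u,\mathcal C)\le J\|\nabla\Psi(u)\|_\infty+2\xi$.*

The next two theorems are proved in Appendix C.

**Theorem 4.6.** *Let Assumption 4.2 hold. On every connected graph, MPP deterministically returns a feasible point $\hat X$ with the following guarantees.*

*(a) Under Assumption 4.1, if $\|X_0-X^*\|^2\le nr^2$, then $(F(\hat X)-F^*)/n\le\delta$ after*

$$
\tilde O\big(\ell\,(1+Mr/\delta)\big)\ \text{rounds.}
$$

*(b) Under Assumption 4.1, if each $f_i$ is $\mu$-strongly convex, then $(F(\hat X)-F^*)/n\le\delta$ after*

$$
\tilde O\big(\ell\,(1+M/\sqrt{\mu\delta})\big)\ \text{rounds.}
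$$

*(c) Suppose each $f_i$ is a sum of $p$ functions, one for each coordinate, that are $M$-Lipschitz and $\mu$-strongly convex. For $0<\eta\le1$, we have $\|\hat X-X^*\|_\infty\le\eta$ after*

$$
\tilde O\big(\ell M/(\mu\eta)\big)\ \text{rounds.}
$$

Part (c) also gives a decay of influence on every graph. If two such instances agree within that many hops of client $i$, its two optimal models differ by at most $2\eta$ in each entry.

For nonconvex losses we use the gradient mapping $\mathcal R(X)=2L\big(X-\operatorname{Proj}(X-\nabla F(X)/(2L))\big)$, where $\operatorname{Proj}$ is the exact projection onto the feasible set.

**Theorem 4.7.** *Let Assumptions 4.1 and 4.3 hold. Let $X_0$ be feasible with $F(X_0)-F^*\le n\Delta$, and let $0<\omega\le M^2$. A feasible $\hat X$ with $\mathbb E\|\mathcal R(\hat X)\|^2/n\le\omega$ can be computed in*

$$
\tilde O\Big(\frac{\ell M}{\sqrt\omega}\Big(1+\frac{L\Delta}\omega\Big)\Big)\ \text{rounds},
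$$

*using $O((1+L\Delta/\omega)(1+\sigma^2/\omega))$ stochastic gradients per client.*

**Communication Complexity.** To convert rounds into server steps, define

$$
\operatorname{com}(i,j)=\sup_t\ \sup_{g\text{ nonconstant}}\frac{(g_i-g_j)^2}{\langle g,(I-P(t))g\rangle_\pi}.
$$

For a fixed reversible chain, this is the commute time. Let $T_{\rm edge}$ be its maximum over the edges of $\mathcal G$, and $T_{\max}$ its maximum over all pairs.

**Lemma 4.8.** *Under Assumption 3.1, with $T_{\max}<\infty$, all clients complete $N$ rounds within $\tilde O(T_{\max}+NT_{\rm edge})$ server steps with probability at least $1-\nu$. The dependence on $1/\nu$ is polylogarithmic.*

The proof is in Appendix D. The lazy simple random walk on $\mathcal G$ has $T_{\rm edge}\le4m$ and $T_{\max}\le4mD$. Theorem 4.6(b) then costs

$$
\tilde O\big(mD+m\ell M/\sqrt{\mu\delta}\big)\ \text{server steps.}
$$

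The accuracy-dependent term has no mixing-time factor.

**Communication Comparison.** Join two complete binary trees of equal size at their roots. Put $f_i(x)=x$ on one tree and $f_i(x)=-x$ on the other, and let $\epsilon=1/(2D)$. The joining edge has multiplier $n/2$. The standard Euclidean primal–dual guarantee [8] has order $\|B\|\|\lambda^*\|\|X_0-X^*\|/(n\delta)$. With $\|X_0-X^*\|=\sqrt n\,r$, this is at least of order $\sqrt n\,r/\delta$ rounds. Here $\ell=O(\log n)$, so Theorem 4.6(a) replaces $\sqrt n$ by a polylogarithm. The rate in [1] measures a subgradient of an augmented Lagrangian and is not directly comparable with our criteria.

## 5 Lower Bounds

An algorithm may now know the graph, use randomness, perform arbitrary local computation and send arbitrarily large messages. Each client initially knows only its own loss and must output its own model. The outputs must be feasible, and errors are measured in expectation.

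**Theorem 5.1.** *Let $p=1$, and let $b\ge1$ and $q\ge2$ be integers.*

*(a) There is a tree with maximum degree three and $n\le4qb$ clients, and a tolerance with $b\le\ell\le6b$, on which each of the following tasks needs more than $qb$ rounds for 3-Lipschitz losses:*

- *average suboptimality $1/(20q)$ for linear losses;*
- *average suboptimality $1/(40q^2)$ for quadratic losses with $\mu=1$;*
- *entrywise error $1/(20q)$ for the same quadratic losses.*

*If all communication passes through a server performing the lazy simple random walk, each task needs $\Omega(nqb)$ steps.*

*(b) On every connected graph, if $\epsilon\le1/2$ and $2/\epsilon\le q\le D$, entrywise error $1/(4q)$ for 3-Lipschitz quadratic losses with $\mu=1$ needs at least $q$ rounds.*

The proof is in Appendix E. For the tasks in (a), Theorem 4.6 uses $\tilde O(qb)$ rounds and Lemma 4.8 gives $\tilde O(nqb)$ steps. The joint dependence on $\ell$ and the accuracy is therefore optimal up to logarithms. By (b), for fixed $\epsilon\le1/2$ and small $\eta$, the rate $1/\eta$ in Theorem 4.6(c) is nearly optimal on every graph of diameter at least $1/\eta$. Even for perfectly conditioned quadratics, no algorithm converges linearly at a rate independent of the network.

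## 6 Conclusion and Future Work

Entrywise hard proximity constraints admit a smooth, locally computable penalty on every connected graph. For Lipschitz convex and strongly convex losses on a box, single-vector messages then achieve, up to logarithms, the best worst-case round complexity possible with unlimited messages.

The results are theoretical. Messages contain real numbers, and the constants and logarithmic factors are large. We have not proved the nonconvex rate optimal. Euclidean proximity constraints also remain outside the method, because the proofs rely on a coordinatewise maximum principle.

## A MPP: Algorithm

**Algorithm 1 (penalty gradient and rounding).** The input is $u\in[0,1]^n$.

1. Set $\hat v^k=u$ for $0\le k\le K$. Throughout, $\hat v^{-1}=u$ and $\hat v^{K+1}=\hat v^K$.
2. Repeat $\lceil h\ln(2h/\xi)\rceil$ times:
   - Form $w^k=(\hat v^{k-1}+\hat v^{k+1})/2$ for every $k$.
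   - For $k\ge1$, replace $w^k$ by $\min(w^k,\underline{w^k}+2\gamma_k)$.
   - Set each $\hat v^k$ to $\operatorname{prox}_{\Phi_k/2}(w^k)$, computed with entrywise error $\xi/(2h^2)$ and truncated to $[0,1]$.
3. Return $g=u-\hat v^0$ and $\Pi(u)=\underline{\hat v^K}$.

At level $0$, the proximal map is the identity on the box if $\gamma_0\ge1$. Otherwise $\ell=D$, and the map truncates $w$ to an interval $[t,t+\gamma_0]$, where $t$ minimizes the convex function $\sum_i\operatorname{dist}(w_i,[t,t+\gamma_0])^2$. Bisection, with sums taken over a breadth-first tree, finds $t$ to the required accuracy in $O(\ell A)$ rounds.

At level $k\ge1$, divide $v$ and $w$ by $\gamma_k$, and put

$$
\epsilon'=\epsilon/\gamma_k,\qquad s=1/(\ell A),\qquad \kappa=\tau/(2s\gamma_k^2).
$$

The proximal problem becomes $\min_v\max_{\lambda>0}\mathcal L(v,\lambda)$, where

$$
\mathcal L(v,\lambda)=\tfrac12\|v-w\|^2+\sum_e\lambda_e\big((Bv)_e-\epsilon'\big)-s\sum_e\lambda_e\Big(\ln\frac{\lambda_e}\kappa-1\Big).
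$$

Given a center $v^\circ$, write $v=v^\circ+12z$ with $z\in(-1,1)^n$, and let $\zeta=(z,\lambda)$. Put $c_i=\sqrt{1-z_i^2}$ and $c_e=c_i+c_j$ for $e=(i,j)$. Define

$$
\mathcal F(\zeta)=(\nabla_z\mathcal L,-\nabla_\lambda\mathcal L),\qquad
\psi(\zeta)=\sum_e\lambda_e\Big(\ln\frac{\lambda_e}{c_e}-1\Big)-\sum_ic_i .
$$

The equation $\nabla\psi(z,\lambda)=(a,b)$ has the explicit solution

$$
z_i=\frac{a_i}{\sqrt{a_i^2+\big(1+\sum_{e\ni i}\exp b_e\big)^2}},\qquad \lambda_e=c_e\exp b_e .
$$

Both endpoints of an arc store $b_e$, so each step below takes $O(1)$ rounds.

**Algorithm 2 (one scale).** Start with $v^\circ=w$ and $\lambda^\circ_e=\tau$. Repeat the following epoch $O(A)$ times, and return $\gamma_kv^\circ$.

1. From $\zeta_0=(0,\lambda^\circ)$, take $T_0=O(\ell A^2)$ mirror-prox steps
$$
\nabla\psi(\zeta'_t)=\nabla\psi(\zeta_t)-\tfrac1{600}\mathcal F(\zeta_t),\qquad
\nabla\psi(\zeta_{t+1})=\nabla\psi(\zeta_t)-\tfrac1{600}\mathcal F(\zeta'_t).
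$$
2. Let $(\bar v,\bar\lambda)$ correspond to the average of the $\zeta'_t$. Set $v^\circ$ to the entrywise truncation of $\bar v$ to $[w-3,w+3]$, and set $\lambda^\circ=\max(\bar\lambda,\tau)$.

## B MPP: Convergence Analysis

The proof has four steps. Lemma B.1 gives a maximum principle. Lemma B.2 bounds the error of one mirror-prox epoch. A test multiplier turns that bound into linear convergence at one scale. Finally, a weighted contraction joins the scales.

**Lemma B.1.** *Let $\Theta(v)=\sum_{i,j}\theta_{ij}(v_i-v_j)$ be proper, with closed convex, possibly extended-valued, summands. Let $\phi$ be nondecreasing and 1-Lipschitz, and put $g=\phi(v-v')$ entrywise. Then*

$$
\Theta(v-g)+\Theta(v'+g)\le\Theta(v)+\Theta(v'). \tag{5}
$$

*The map $\operatorname{prox}_\Theta$ is nonexpansive in $\|\cdot\|_\infty$. Inequality (5) also holds for $\Psi$.*

*Proof.* For each pair $i,j$, the two new differences lie between $v_i-v_j$ and $v'_i-v'_j$, and their sum is unchanged. Convexity gives (5).

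Let $v,v'$ be the proximal points of $w,w'$, and take $g=(v-v'-\|w-w'\|_\infty)_+$. The subgradient inequalities and (5) give

$$
0\ge\langle v-v'-(w-w'),g\rangle\ge\|g\|^2 .
$$

Hence $g=0$, and symmetry gives nonexpansiveness.

The objective in (2), as a function of $(u,v^0,\dots,v^K)$, has the form of $\Theta$. Applying (5) to two minimizing tuples proves the claim for $\Psi$. ∎

For an arc $e=(i,j)$, write $[d]_e=d_i^2+d_j^2$. Let

$$
\mathrm{KL}(a|b)=\sum_e\Big(a_e\ln\frac{a_e}{b_e}-a_e+b_e\Big),\qquad \mathsf H(a,b)=\sum_e(\sqrt{a_e}-\sqrt{b_e})^2 .
$$

We use the standard comparison

$$
\mathsf H(a,b)\le\mathrm{KL}(a|b)\le\big(2+\max_e\ln^+(a_e/b_e)\big)\,\mathsf H(a,b). \tag{6}
$$

With $t=\sqrt{a_e/b_e}$, the lower bound follows from $\ln t\ge1-1/t$. The upper bound follows from $\ln t\le(t-1/t)/2$ for $t\ge1$, and from $\ln t\le(t-1)-(t-1)^2/2$ for $t\le1$.

Let $V(\zeta',\zeta)=\psi(\zeta')-\psi(\zeta)-\langle\nabla\psi(\zeta),\zeta'-\zeta\rangle$.

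**Lemma B.2.** *For every $\zeta=(z,\lambda)$ with $z\in(-1,1)^n$ and $\lambda>0$, an epoch satisfies*

$$
\mathcal L(\bar v,\lambda)-\mathcal L(v^\circ+12z,\bar\lambda)\le600\,V(\zeta,\zeta_0)/T_0 .
$$

*Proof.* Along a line in the $(z,\lambda)$ space,

$$
\ddot\psi=\sum_e\lambda_e\Big[\Big(\frac{\dot\lambda_e}{\lambda_e}-\frac{\dot c_e}{c_e}\Big)^2-\frac{\ddot c_e}{c_e}\Big]-\sum_i\ddot c_i .
$$

We have $-\ddot c_i=\dot z_i^2/c_i^3$ and $\dot c_i^2\le-c_i\ddot c_i$. Cauchy–Schwarz gives $\dot c_e^2\le-c_e\ddot c_e$. Each bracket is therefore at least $\frac12(\dot\lambda_e/\lambda_e)^2$, and also at least $\frac12[\dot z]_e$. Taylor's formula yields

$$
V(\zeta',\zeta)\ge\max\Big\{\tfrac12\|z'-z\|^2,\ \tfrac12\mathrm{KL}(\lambda'|\lambda),\ \tfrac1{12}\sum_e(\lambda_e+\lambda'_e)[z'-z]_e\Big\}. \tag{7}
$$

For three points, put $V_1=V(\zeta',\zeta)$ and $V_2=V(\zeta'',\zeta')$. Then

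$$
\begin{aligned}
\langle\mathcal F(\zeta')-\mathcal F(\zeta),\zeta'-\zeta''\rangle={}&144\langle z'-z,z'-z''\rangle+s\langle\ln\lambda'-\ln\lambda,\lambda'-\lambda''\rangle\\
&+12\langle\lambda'-\lambda,B(z'-z'')\rangle-12\langle B(z'-z),\lambda'-\lambda''\rangle .
\end{aligned}
$$

By (7), the first term is at most $144(V_1+V_2)$. The second is at most $s(\mathrm{KL}(\lambda'|\lambda)+\mathrm{KL}(\lambda''|\lambda'))\le2(V_1+V_2)$.

For $|t|\le4$ and $u=|\sqrt{\lambda'_e}-\sqrt{\lambda_e}|$,

$$
|\lambda'_e-\lambda_e|\,|t|\le\big(u^2+2u\sqrt{\lambda'_e}\big)|t|\le5u^2+\lambda'_et^2 .
$$

With (6) and (7), this bounds the third term by $12(10V_1+24V_2)$. In the same way, the fourth is at most $12(10V_2+24V_1)$. The total is at most $600(V_1+V_2)$.

Apply this estimate to $(\zeta_t,\zeta'_t,\zeta_{t+1})$ and add the three-point identities of the two mirror steps. We obtain

$$
\langle\mathcal F(\zeta'_t),\zeta'_t-\zeta\rangle\le600\big(V(\zeta,\zeta_t)-V(\zeta,\zeta_{t+1})\big).
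$$

Sum over $t$ and use that $\mathcal L$ is convex–concave. ∎

**Proof of Lemma 4.4.** We work in the rescaled units of Appendix A. Since $\gamma_k>\xi/2$, we have $\kappa s\le1/(2n^2)$. Also $\ell\epsilon'=2^k\ge2$. The saddle point satisfies

$$
B^{\mathsf T}\lambda^*=w-v^*,\qquad (Bv^*)_e=\epsilon'+s\ln(\lambda_e^*/\kappa). \tag{8}
$$

*Step 1: bounds on the solution.* Let $w'$ be the rescaled envelope plus one. Then $\|w-w'\|_\infty\le1$, $Bw'\le\epsilon'$, and $\max w'-\min w'\le\ell\epsilon'$. The exponential penalty at $w'$ is at most $1/2$, so the proximal map moves $w'$ by at most one. Lemma B.1 gives

$$
\|v^*-w'\|_\infty\le2,\qquad\|v^*-w\|_\infty\le3 .
$$

Hence, for a suitable constant $c_*$, the vector $y=(v^*-c_*)/(2\ell\epsilon')$ has $\|y\|_\infty\le1$. Comparing the objective values at $v^*$ and $w'$ gives $s\lambda_e^*\le n$.

*Step 2: a test multiplier.* Define

$$
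Q(d)=\sum_e\lambda_e^*[d]_e,\qquad W(v,\lambda)=\|v-v^*\|^2+Q(v-v^*)+\mathsf H(\lambda,\lambda^*).
$$

Let $W^\circ$ and $\bar W$ be the values of $W$ at the start and at the average of an epoch. The point $z^*=(v^*-v^\circ)/12$ has $\|z^*\|_\infty\le1/2$, and $d=\bar v-v^*$ has $\|d\|_\infty\le18$. With $\theta=1/200$, choose

$$
\lambda_e=\lambda_e^*\big(1-\theta(y_i+y_j)(d_i+d_j)\big).
$$

Then $\lambda^*/2\le\lambda\le2\lambda^*$. The inequality $\ln(1+t)\le t$ gives $\mathrm{KL}(\lambda|\lambda^*)\le8\theta^2Q(d)$. The identity

$$
(y_i+y_j)(d_i^2-d_j^2)+(y_i-y_j)(d_i^2+d_j^2)=2(y_id_i^2-y_jd_j^2)
$$

shows that

$$
\langle\lambda-\lambda^*,Bd\rangle=\theta\sum_e\lambda_e^*(By)_e[d]_e-2\theta\sum_i(B^{\mathsf T}\lambda^*)_i\,y_id_i^2 .
$$

By (8) and $t\ln(t/\kappa)\ge-\kappa$, we have $\lambda_e^*(By)_e\ge\lambda_e^*/(2\ell)-1/(8n^2)$. Moreover, $\sum_e[d]_e\le2n\|d\|^2$ and $\|B^{\mathsf T}\lambda^*\|_\infty\le3$. Thus

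$$
\langle\lambda-\lambda^*,Bd\rangle\ge\frac{\theta}{2\ell}Q(d)-7\theta\|d\|^2 .
$$

Expanding $\mathcal L$ around the saddle point and using $s\le1/\ell$, we get

$$
\mathcal L(\bar v,\lambda)-\mathcal L(v^*,\bar\lambda)
=\tfrac12\|d\|^2+\langle\lambda-\lambda^*,Bd\rangle-s\,\mathrm{KL}(\lambda|\lambda^*)+s\,\mathrm{KL}(\bar\lambda|\lambda^*)
\ge\frac s{500}\bar W. \tag{9}
$$

*Step 3: contraction.* Evaluate $c_i$ at $z^*$. Since $\|z^*\|_\infty\le1/2$, we have $\ln(2/c_e)\le[z^*]_e$ and $1-c_i\le(z_i^*)^2$. Therefore

$$
V((z^*,\lambda),\zeta_0)=\mathrm{KL}(\lambda|\lambda^\circ)+\sum_e\lambda_e\ln\frac2{c_e}+\sum_i(1-c_i)\le\mathrm{KL}(\lambda|\lambda^\circ)+W^\circ .
$$

Put $A'=2+\ln(2n/(s\tau))=O(A)$. As $\lambda^\circ\ge\tau$, inequality (6) gives

$$
\mathrm{KL}(\lambda|\lambda^\circ)\le2A'\big(\mathsf H(\lambda,\lambda^*)+\mathsf H(\lambda^*,\lambda^\circ)\big)\le2A'(\bar W+W^\circ).
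$$

Lemma B.2 and (9) now yield

$$
\frac s{500}\bar W\le\frac{1800A'}{T_0}(\bar W+W^\circ).
$$

A suitable $T_0=O(A'/s)=O(\ell A^2)$ gives $\bar W\le W^\circ/4$.

Truncating $\bar v$ cannot increase $W$, and raising $\bar\lambda$ to $\tau$ adds at most $n^2\tau$. Initially $W=O(n^3/s)=\exp(O(A))$. After $O(A)$ epochs, $W\le2n^2\tau$. Since $\gamma_k\le1$, the error in the original units is at most $2n\sqrt\tau=\xi/(2h^2)$. ∎

**Proof of Theorem 4.5.** Minimizing first over $v^1,\dots,v^K$ shows that $\Psi$ is the Moreau envelope of a closed convex function. It is therefore convex, with 1-Lipschitz gradient $u-v^0$. Taking every $v^k$ equal to the nearest point of $\mathcal C$ proves (i), since $Kn^2\tau\le\xi^2$.

*Location of the minimizer.* Truncation to $[0,1]$ increases no term of (2), so each $v^k$ lies in the box. By (i), $\Phi_k(v^k)\le n$. For $k\ge1$ this gives $Bv^k\le\epsilon+\gamma_k/\ell$. Summing along shortest paths,

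$$
v_i^k-v_j^k\le\epsilon\operatorname{hop}(i,j)+\gamma_k\qquad\text{whenever }\operatorname{hop}(i,j)\le\ell .
$$

More distant pairs exist only if $\ell\epsilon\ge1$, and for them the inequality is automatic. Thus $v^k\in\mathcal C(\gamma_k)$. This also holds for $k=0$, by the definition of $\Phi_0$.

*Part (ii).* The safeguard $w\mapsto\min(w,\underline w+2\gamma_k)$ maps the box into $\mathcal C(2\gamma_k)$, fixes that set, and is nonexpansive in $\|\cdot\|_\infty$. So Lemma 4.4 applies at every call with $k\ge1$. The exact input in (3) lies in $\mathcal C(2\gamma_k)$ and is unchanged by the safeguard. By Lemma B.1, the errors $e_k=\|\hat v^k-v^k\|_\infty$ obey

$$
e_k^{\rm new}\le\tfrac12(e_{k-1}+e_{k+1})+\frac\xi{2h^2},\qquad e_{-1}=0,\quad e_{K+1}=e_K .
$$

The weights $\chi_k=(k+1)(2K+2-k)$ satisfy the same boundary conditions. For $0\le k\le K$, they also satisfy $1\le\chi_k\le h$ and $\frac12(\chi_{k-1}+\chi_{k+1})=\chi_k-1$. Hence $E=\max_ke_k/\chi_k$ obeys

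$$
E^{\rm new}\le(1-1/h)E+\xi/(2h^2).
$$

Initially $E\le1$, so at termination $E\le\xi/h$ and every $e_k\le\xi$. There are $O(A^3)$ sweeps over $O(A)$ levels, for a total of $O(\ell A^7)$ rounds.

The envelope is nonexpansive, so $\|\Pi(u)-v^K\|_\infty\le\xi+\gamma_K\le2\xi$. Cauchy–Schwarz gives $\|u-v^K\|^2\le2(K+1)\Psi(u)$. Together these prove (ii).

*Part (iii).* Let $a_k=\operatorname{dist}_\infty(v^k,\mathcal C)$. Each proximal map in (3) moves a point of $\mathcal C$ by at most $n\sqrt\tau$. Nonexpansiveness and convexity of the distance give

$$
a_k\le\tfrac12(a_{k-1}+a_{k+1})+n\sqrt\tau .
$$

Thus the decrements $a_{k-1}-a_k$ increase by at most $2n\sqrt\tau$ per level. The first decrement is at most $\|u-v^0\|_\infty=\|\nabla\Psi(u)\|_\infty$, and $a_K\le\xi$. Summing the decrements proves (iii). ∎

## C MPP: Convergence Rate Analysis

**Lemma C.1.** *Let $F$ be convex and $\|g_t-\nabla\Psi(Y_t)\|_\infty\le\xi$. For every $Y$ in the box, iteration (4) satisfies*

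$$
F_\rho(X_T)\le F_\rho(Y)+2\rho\|Y-X_0\|^2/T^2+\rho np\xi. \tag{10}
$$

*If $F$ is $\mu$-strongly convex, $O(\log(2+\mu/(\rho\xi)))$ successive runs of length $\lceil\sqrt{8\rho/\mu}\rceil$ give a point $X$ with*

$$
F_\rho(X)\le\min_{\rm box}F_\rho+3\rho np\xi. \tag{11}
$$

*Proof.* The gradient error has norm at most $\sqrt{np}\,\xi$, and the box has diameter $\sqrt{np}$. Put $E=\rho np\xi$ and $\Delta_t=F_\rho(X_t)-F_\rho(Y)-E$. Let $l_t$ be the linearization of $\Psi$ at $Y_t$. Smoothness and convexity give

$$
F_\rho(X_{t+1})\le(1-\alpha_t)F_\rho(X_t)+\alpha_t\Big[F(U_{t+1})+\rho\,l_t(U_{t+1})+\tfrac{\alpha_t\rho}2\|U_{t+1}-U_t\|^2\Big].
$$

The optimality of $U_{t+1}$ then yields

$$
\Delta_{t+1}\le(1-\alpha_t)\Delta_t+\tfrac{\rho\alpha_t^2}2\big(\|Y-U_t\|^2-\|Y-U_{t+1}\|^2\big).
$$

Divide by $\alpha_t^2$, telescope, and use $\alpha_t\le2/(t+2)$ to get (10).

In the strongly convex case, let $D_j$ be the squared distance to the minimizer after $j$ runs. The next run ends with gap at most $\mu D_j/4+E$, so $D_{j+1}\le D_j/2+2E/\mu$. Hence $D_j\le2^{-j}np+4E/\mu$, which gives (11). ∎

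Below, $\rho$ depends on $\xi$ only through $J=O(\log(1/\xi))$. Every requirement that $\xi$ be small is therefore met by a value inverse-polynomial in the problem parameters.

**Proof of Theorem 4.6(a) and (b).** Take $\rho=JM^2/\delta$, and output $\hat X=\Pi(X)$ for the last iterate $X$. Since $F$ is $M\sqrt n$-Lipschitz, Young's inequality and Theorem 4.5 give

$$
F(\hat X)\le F(X)+\frac\rho J\|X-\hat X\|^2+\frac{n\delta}4\le F_\rho(X)+2\rho np\xi^2+\frac{n\delta}4 .
$$

Also $F_\rho(X^*)\le F^*+\rho p\xi^2$. For (a), use (10) with $Y=X^*$ and $T=1+\lceil\sqrt{8J}\,Mr/\delta\rceil$. For (b), use (11). In both cases,

$$
F(\hat X)-F^*\le n\delta/2+6\rho np\xi\le n\delta
$$

for small $\xi$. Each iteration costs $\tilde O(\ell)$ rounds. ∎

**Proof of Theorem 4.6(c).** The coordinates decouple, so assume $p=1$. Set

$$
a=\frac\eta{4+2\ln(2n)},\qquad\rho=\frac{12JM^2}{\mu a^2},\qquad\gamma=\frac{JM}\rho+2\xi .
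$$

Take $\xi$ small enough that $M\gamma+2\rho\xi^2\le\mu a^2/6$. Strong convexity and Lipschitz continuity on $[0,1]$ force $\mu\le2M$, so $\gamma\le a$.

Let $x$ minimize $F_\rho$ over the box. At interior entries, optimality gives $|\partial_i\Psi(x)|\le M/\rho$. If $x_i=1$, optimality gives the upper bound, and $\partial_i\Psi(x)=x_i-v_i^0\ge0$. The case $x_i=0$ is symmetric. By Theorem 4.5(iii), some $y\in\mathcal C$ has $\|x-y\|_\infty\le\gamma$.

Put $d=x-x^*$ and $S=\|d\|_\infty+\gamma$. On $[-S,S]$, define

$$
\phi(t)=\beta\sinh(t/a),\qquad \beta=\frac a{2\cosh(S/a)},
$$

and extend $\phi$ by constants. It is nondecreasing and $\frac12$-Lipschitz. Let $g=\phi(d)$ and $g'=\phi(y-x^*)$. We use three inequalities.

- The entries and edge differences of $x^*+g'$ lie between those of $x^*$ and $y$, so this point is feasible. Hence $F(x^*+g)\ge F(x^*)-M\|g-g'\|_1$.
- Lemma B.1 gives $\Psi(x-g)\le\Psi(x)+\xi^2$. By the optimality of $x$, we have $F(x-g)\ge F(x)-\rho\xi^2$.
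- Each $g_i$ lies between $0$ and $d_i/2$. Strong convexity gives $F(x-g)+F(x^*+g)\le F(x)+F(x^*)-\frac\mu2\langle g,d\rangle$.

Together they imply

$$
\tfrac\mu2\langle g,d\rangle\le M\|g-g'\|_1+\rho\xi^2. \tag{12}
$$

Let $C_i=\cosh(d_i/a)$ and $Z=\sum_iC_i$. From $t\tanh t\ge|t|-1$ and $\gamma\le a$,

$$
\langle g,d\rangle\ge\beta\sum_iC_i(|d_i|-a),\qquad \|g-g'\|_1\le\frac{3\gamma\beta Z}a,\qquad 1\le\frac{6\beta Z}a .
$$

Substituting in (12) gives

$$
\sum_i\frac{C_i}Z|d_i|\le a+\frac{6(M\gamma+2\rho\xi^2)}{\mu a}\le2a .
$$

The distribution $(C_i/Z)_i$ has entropy at most $\ln n$, and $|d_i|\ge a\ln C_i$. The left side is therefore at least $a\ln(Z/n)\ge\|d\|_\infty-a\ln(2n)$. It follows that $\|d\|_\infty\le\eta/2$.

By (11), for small $\xi$, a total of $\tilde O(M/(\mu\eta))$ iterations gives $\|X-x\|\le\eta/2$. Output the envelope $\underline X$. It is feasible, and it is within $\eta$ of $x^*$ because the envelope is nonexpansive and fixes $x^*$. ∎

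**Proof of Theorem 4.7.** Let $a=\omega/(8M^2)$. At a feasible iterate $X$, form a gradient estimate $G$ from $\lceil1+48\sigma^2/\omega\rceil$ samples per client. Put $Z=X-G/(2L)$ and $\tilde X=\operatorname{Proj}(Z)$.

Apply (11) to the loss $\|\cdot-Z\|^2$ with $\rho=J/a$, obtaining a point $Y$. This takes $\tilde O(\ell/\sqrt a)$ rounds, and the local subproblems have closed forms. The next iterate is $X^+=\Pi(Y)$. It satisfies

$$
\|X^+-Z\|^2\le(1+a)\Big(\|Y-Z\|^2+\frac1a\|Y-X^+\|^2\Big)\le(1+a)\|\tilde X-Z\|^2+12\rho np\xi .
$$

Let $Q(U)=\langle G,U-X\rangle+L\|U-X\|^2=L\|U-Z\|^2-\|G\|^2/(4L)$. Since $X$ is feasible, $Q(\tilde X)\le-L\|\tilde X-X\|^2$ and $\|\tilde X-Z\|\le\|G\|/(2L)$. Smoothness and the nonexpansiveness of $\operatorname{Proj}$ give

$$
F(X^+)\le F(X)+Q(X^+)+\frac{\|G-\nabla F(X)\|^2}{2L},\qquad
\|\mathcal R(X)\|^2\le8L^2\|\tilde X-X\|^2+2\|G-\nabla F(X)\|^2 .
$$

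Combining these bounds,

$$
\|\mathcal R(X)\|^2\le8L\big(F(X)-F(X^+)\big)+6\|G-\nabla F(X)\|^2+2a\|G\|^2+96L^2\rho np\xi .
$$

For small $\xi$, the last three terms have total expectation at most $3n\omega/4$. Sum over $1+\lceil32L\Delta/\omega\rceil$ iterations, and output the iterate at a uniformly random index fixed in advance. ∎

## D MPP: Execution by the Mobile Server

**Proof of Lemma 4.8.** Write $\mathcal D_t(g)=\langle g,(I-P(t))g\rangle_\pi$. The function $\operatorname{com}$ is a supremum of effective resistances, so it satisfies the triangle inequality. Testing with indicators gives $1/\pi_*\le T_{\rm edge}$, where $\pi_*=\min_i\pi_i$. We may assume $N=2^q$ with $q\ge1$. Put $a=1/q$.

*Comparing visit counts.* For $i\ne j$, let

$$
\theta=\frac a{2(1+a)\operatorname{com}(i,j)},\qquad\varphi=\theta\Big(\frac{\mathbf 1_i}{\pi_i}-(1+a)\frac{\mathbf 1_j}{\pi_j}\Big).
$$

For every $g$,

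$$
\|g\|_\pi^2-\|e^{-\varphi}g\|_\pi^2\le2\theta\big(g_i^2-(1+a)g_j^2\big)\le2\theta(1+1/a)(g_i-g_j)^2\le\mathcal D_t(g).
$$

Since $2P(t)-I$ is a contraction in $L^2(\pi)$, we also have $\|P(t)g\|_\pi^2\le\|g\|_\pi^2-\mathcal D_t(g)$. So each $P(t)e^\varphi$ is a contraction. For every time interval $I$, this gives $\mathbb E\exp\sum_{t\in I}\varphi(i_t)\le\pi_*^{-1/2}$.

Fix a horizon $T$, and let $\Lambda=\ln(n^2T^2/(\nu\pi_*))$. Let $L_I(i)$ be the number of visits to $i$ during $I$, divided by $\pi_i$. By Markov's inequality and a union bound, with probability at least $1-\nu$,

$$
L_I(i)\le(1+a)L_I(j)+4\Lambda q\operatorname{com}(i,j)\qquad\text{for all }i,j\text{ and all intervals }I\subseteq[1,T]. \tag{13}
$$

*Following a delay backwards.* Client $i$ finishes round $k$ at its first visit after all of $\mathcal N(i)$ have finished round $k-1$. Suppose some client has not finished round $N$ by time $T$. Tracing back the latest prerequisite partitions $[1,T]$ into consecutive, possibly empty, intervals $I_1,\dots,I_N$. It also gives clients $j_1,\dots,j_N$, consecutive ones equal or adjacent, such that $j_k$ is visited at most once in $I_k$.

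For each dyadic block of $2^k$ intervals, consider $L_I$ at the block's first client, where $I$ is the union of the block. Let $b_k$ be the largest such value. Then $b_0\le T_{\rm edge}$. Applying (13) to the second half of a block gives

$$
b_{k+1}\le(2+a)b_k+4\Lambda q\,2^kT_{\rm edge}.
$$

Thus $b_q\le5\Lambda q^2NT_{\rm edge}$. One more application of (13) yields

$$
T=\sum_i\pi_iL_{[1,T]}(i)\le10\Lambda q^2(NT_{\rm edge}+T_{\max}).
$$

As $\Lambda$ is logarithmic in $T$, this is impossible for a suitable $T=\tilde O(T_{\max}+NT_{\rm edge})$. ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 5.1(a).** Let $\epsilon=1/(6b)$. Take a path of $qb$ edges, called the spine, with hubs $h_0,\dots,h_q$ spaced $b$ edges apart. Attach to each hub a path of $b$ further vertices, called its tooth. Then $2qb\le n\le4qb$ and $b\le\ell\le6b$.

Define a reference point $\bar x$ with value $\frac12+(-1)^kb\epsilon/2$ at $h_k$. Interpolate linearly along the spine. Along each tooth, continue away from $\frac12$ with slope $\epsilon$. All edges are tight, and all values lie in $[\frac14,\frac34]$.

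For a feasible $x$, put $d=x-\bar x$ and $t_k=d_{h_k}$. Feasibility implies

$$
(-1)^kd_i\le(-1)^kt_k\ \text{ on the tooth of }h_k,\qquad(-1)^k(t_k-t_{k+1})\le0 .
$$

Let $\theta\in\{-1,1\}$ be uniformly random. Set $w_0=1$, $w_k=2$ for $0<k<q$, and $w_q=1+(-1)^q\theta$. Every client has loss $\frac\mu2d_i^2$, where $\mu\in\{0,1\}$. Clients on the tooth of $h_k$ have the additional term $-(-1)^kw_kd_i$. All losses are 3-Lipschitz. For every feasible point,

$$
F(x)\ge-b\sum_{k=0}^q(-1)^kw_kt_k=b\Big(\sum_{k<q}|t_k-t_{k+1}|-\theta t_q\Big)\ge-b\theta t_0. \tag{14}
$$

Only the last tooth knows $\theta$. After at most $qb$ rounds, the output $t_0$ is independent of $\theta$, so $\mathbb EF(\hat x)\ge0$.

For $0\le t\le1/4$, the shift $d\equiv\theta t$ is feasible and has value $-bt+\mu nt^2/2$. If $\mu=0$, the choice $t=1/4$ gives $F^*\le-n/(16q)$. If $\mu=1$, the choice $t=1/(4q)$ gives $F^*\le-n/(32q^2)$. In the latter case, (14) also gives $\theta t_0^*\ge1/(16q)$, so $\mathbb E|t_0-t_0^*|\ge1/(16q)$. This proves the three round bounds.

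A server can convey $\theta$ only by reaching $\mathcal N(h_0)$ after visiting $h_q$ or its tooth. Project its position onto the spine. The squared distance of this projection from $h_q$ increases by at most one per step in expectation. By optional stopping, the required crossing occurs within $(qb-1)^2/10$ steps with probability at most $1/10$. Conditionally on any other trajectory, the preceding bounds apply. Multiplied by $9/10$, they still exceed the stated accuracies. Finally, $(qb-1)^2=\Omega(nqb)$. ∎

**Proof of Theorem 5.1(b).** Take a shortest path $h_0,\dots,h_q$. Put $\bar x_{h_k}=\frac12+(-1)^k\epsilon/2$, and $\bar x_i=\frac12$ elsewhere. Give every client the loss $\frac12d_i^2$, and give $h_k$ the additional term $-(-1)^kw_kd_{h_k}$. Then (14) holds with $b=1$.

Shifting only the path by $\theta/(q+1)$ is feasible, because $1/(q+1)\le\epsilon/2$. The resulting value is $-1/(2(q+1))$. By (14),

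$$
\theta t_0^*\ge\frac1{2(q+1)}>\frac1{4q}.
$$

With fewer than $q$ rounds, the output at $h_0$ is independent of $\theta$, so its expected error exceeds $1/(4q)$. ∎
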